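# Sharp Good Sampling for Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Medrano Martín del Campo characterized classes of bounded VC dimension by $(c_1,c_2,\epsilon)$-good sampling, the existence of linear-sized symmetric $\epsilon$-good pairs, and proposed studying this property for halfspaces in $\mathbb R^n$. We determine how far the constants can be improved for that class. Let $n\to\infty$ and $\epsilon\to0$ at arbitrary relative rates. Then the boundary between possible and impossible constants is

$$(c_1^{-2/n}-1)(c_2^{-2/n}-1)=1-\epsilon^{2/n},$$

up to a factor $1+o(1)$ in $\log c_1$ and $\log c_2$, for any fixed ratio of the two factors on the left. In particular, when also $\log(1/\epsilon)=o(n)$, the best balanced constant is $\exp\big(-(1+o(1))\sqrt{(n/2)\log(1/\epsilon)}\big)$. The extremal example is the uniform measure on the sphere. The matching existence proof alternates a random reweighting with a change of the vectors representing the class.

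**Keywords and phrases** Vapnik–Chervonenkis, good pairs, halfspaces, sign-rank, stochastic localization

## 1 Introduction

A set of points and a set of hypotheses form a good pair when every row and every column of their label matrix is nearly constant. By the main theorem of [8], a class has finite VC dimension exactly when all finite sets of points and hypotheses contain a good pair occupying fixed fractions $c_1,c_2$ of the two sides. Three proofs are given there. For VC dimension $d$, each keeps at most a $2^{-\Omega(d)}$ fraction of one side.

For general classes this loss is necessary: by Lindsey's lemma, the parities on $\mathbb F_2^d$ force $c_1c_2=O_\epsilon(2^{-d})$. The third question in [8, Section 10] asks what happens for halfspaces.

We answer it with matching bounds in high dimension and for small error, when $\log(1/c_1)$ and $\log(1/c_2)$ are of the same order. In this range, no configuration of points and halfspaces is harder, to first order in the exponents, than a uniformly distributed one. Allowing errors makes a large difference. The balanced exponent has order $\sqrt n$ for fixed $\epsilon$, and it becomes linear in $n$ only when $\epsilon$ is exponentially small.

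### Prior and Related Work

The closest earlier results concern *pure* pairs, which have no errors. Alon, Pach, Pinchasi, Radoičić and Sharir [1] found pure pairs with $c_1=c_2=2^{-n-1}$ using Yao–Yao partitions. Fox, Pach and Suk [6] keep a constant fraction of one side and a $2^{-O(n\log n)}$ fraction of the other.

Roldán-Pensado and Soberón [10] studied the problem, which they attribute to Bárány, of finding all possible $(c_1,c_2)$ for pure pairs. They showed that spherical caps give an obstruction. The pairs they obtain for arbitrary measures all have one fraction of order $2^{-n}$ or smaller. Our example is theirs, analyzed with errors allowed.

Almost monochromatic rectangles are central to Lovett's bound for the log-rank problem [7], and Rothvoss [11] constructed them using random hyperplanes. Combining that construction with Forster's theorem [5] gives $c_1=c_2=\exp(-O(\sqrt n\log(1/\epsilon)))$ for halfspaces. Section 5.2 is a version of this combination, and we claim no novelty for its method. Our contribution is the correct dependence on $\epsilon$, with the leading constant and the tradeoff between the two sides. Bindua, Hatami, Karimi and Robere [3] study a different relaxation, where the representation by halfspaces is approximate and the rectangle is pure.

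Our random reweighting is a discrete form of Eldan's stochastic localization [4], run on both sides with the same noise. The changes of coordinates are inspired by [5].

## 2 Paper Overview

Section 3 recalls good sampling, and Section 4 states Theorem 3 and its main special cases. Section 5 constructs the good pairs. Section 6 shows that the sphere admits no substantially larger ones. Section 7 lists the ranges that remain open. The three external theorems we use are stated in Appendix A.

## 3 Background

### 3.1 Notation

Logarithms are natural. We write $\|\cdot\|_1$ and $\|\cdot\|_F$ for the trace and Frobenius norms of a matrix. The class $\mathcal H_n$ consists of the halfspaces $\{x\in\mathbb R^n:\langle x,a\rangle\ge0\}$ with $a\neq0$. For a point $x$ and a hypothesis $y$, the *label* of $(x,y)$ is $1$ if $x\in y$, and $0$ otherwise.

### 3.2 Good pairs

For $\epsilon>0$, the next two definitions are those of [8].

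▶ **Definition 1.** *Let $0<\epsilon<1/2$. Finite sets $A$ of points and $B$ of hypotheses form a* symmetric $\epsilon$-good pair *if, in each row and each column of $A\times B$, one of the two labels has frequency less than $\epsilon$. They form a* symmetric $0$-good pair *if the label is constant on $A\times B$.*

▶ **Definition 2.** *A class has* $(c_1,c_2,\epsilon)$-good sampling *if all nonempty finite sets $A$ of points and $B$ of hypotheses contain a symmetric $\epsilon$-good pair $(A',B')$ with $|A'|\ge c_1|A|$ and $|B'|\ge c_2|B|$.*

## 4 Contributions of this work

Given $n$, $\epsilon$ and a parameter $\lambda>0$, which sets the balance between the two sides, put

$$\sigma=\sqrt{1-\epsilon^{2/n}},\qquad k_1=\frac n2\log(1+\lambda\sigma),\qquad k_2=\frac n2\log(1+\sigma/\lambda).$$

As $\lambda$ varies, $(e^{-k_1},e^{-k_2})$ traces the curve in the abstract.

▶ **Theorem 3.** *For every $\lambda>0$ and $\zeta\in(0,1)$ there is $N$ such that the following hold for all $n\ge N$ and $0\le\epsilon\le1/N$.*

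**(a)** *$\mathcal H_n$ has $(e^{-(1+\zeta)k_1},e^{-(1+\zeta)k_2},\epsilon)$-good sampling. So does the class of closed affine halfspaces in $\mathbb R^n$.*

**(b)** *$\mathcal H_n$ does not have $(e^{-(1-\zeta)k_1},e^{-(1-\zeta)k_2},\epsilon)$-good sampling.*

Let $c(n,\epsilon)$ be the supremum of the $c$ for which $\mathcal H_n$ has $(c,c,\epsilon)$-good sampling.

▶ **Corollary 4.** *As $n\to\infty$, the following hold.*

**(i)** *If $\epsilon\to0$ and $\log(1/\epsilon)=o(n)$, then*
$$\log\frac1{c(n,\epsilon)}=(1+o(1))\sqrt{\frac n2\log\frac1\epsilon}.$$

**(ii)** *For each fixed $\epsilon\in(0,1/2)$, we have $\log(1/c(n,\epsilon))=\Theta_\epsilon(\sqrt n)$.*

**(iii)** *Fix $t_1,t_2\in(0,1)$. For large $n$, the class $\mathcal H_n$ has $(t_1^n,t_2^n,0)$-good sampling if $t_1^2+t_2^2<1$, and does not if $t_1^2+t_2^2>1$.*

The negative half of (iii) also follows from [10, Theorem 7]. The positive half shows that this obstruction is sharp at exponential scale along the whole curve.

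## 5 Proof of Theorem 3(a)

We represent points and halfspaces by unit vectors and put weights on both sides. A small random tilt of the weights increases the average inner product, in expectation, and suppresses pairs with the unwanted label. Between tilts we optimize the representation. This makes both effects at least as strong, asymptotically, as they are on the sphere.

Fix $\lambda$ and $\delta\in(0,1/10)$, and set

$$\theta=1+\delta,\qquad m=n\sigma^2.$$

Then $\frac12\min\{n,2\log(1/\epsilon)\}\le m\le n\sigma\le n$, so we may assume that $m$ is large in terms of $\lambda$ and $\delta$. In this section, constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\lambda$, and those in $O_\delta(\cdot)$ may also depend on $\delta$. The notation $o(\cdot)$ refers to $m\to\infty$ with $\lambda,\delta$ fixed, uniformly in all other data. Note that $k_1,k_2=\Theta(n\sigma)$.

### 5.1 States

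Let $A,B$ be finite sets, and let $E\subseteq A\times B$ be a set of pairs called *errors*. These will be the pairs carrying one of the two labels. For a function $w$ on $A$ or on $B$, let $\mu(w)$ be its uniform average.

▶ **Definition 5.** *A* state *consists of weights $w:A\to[0,\infty)$ and $z:B\to[0,\infty)$, neither identically zero, and unit vectors $p_x,q_y\in\mathbb R^n$ such that $\langle p_x,q_y\rangle\le0$ for all $(x,y)\in E$.*

Given a state, $\operatorname{Av}$ denotes the average over independent $x$ and $y$ drawn proportionally to $w$ and $z$. The *error rate* is $\operatorname{Av}1_E$. We write

$$M_{xy}=\langle p_x,q_y\rangle,\qquad \bar p=\operatorname{Av}p,\qquad\bar q=\operatorname{Av}q,\qquad\rho=\langle\bar p,\bar q\rangle,\qquad S=\frac\rho{1-\rho},$$

with $S=\infty$ if $\rho=1$. We also write

$$u_x=p_x-\bar p,\qquad v_y=q_y-\bar q,\qquad r_x=\langle p_x,\bar q\rangle,\qquad r'_y=\langle\bar p,q_y\rangle,$$

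and $C=\operatorname{Av}uu^\top$, $C'=\operatorname{Av}vv^\top$.

The first lemma turns weights into sets.

▶ **Lemma 6.** *Suppose the error rate is at most $\epsilon/9$, and that for some $\Lambda\ge0$,*
$$\mu(w),\mu(z)\ge e^{-\Lambda},\qquad\mu(w^{1+\delta})\le e^{\delta\ell_1},\qquad\mu(z^{1+\delta})\le e^{\delta\ell_2}.$$
*Then there are $A'\subseteq A$ and $B'\subseteq B$, of relative sizes at least $\frac12(2e^\Lambda)^{-2/\delta}e^{-\ell_i}$ for $i=1,2$ respectively, such that errors have frequency at most $8\epsilon/9$ in every row and column of $A'\times B'$.*

**Proof.** We apply Markov's inequality three times. The set $A_1$ of points whose $z$-weighted error frequency is at most $2\epsilon/9$ carries at least half of $w$. The set $B'$ of those $y$ whose unweighted error frequency on $A_1$ is at most $4\epsilon/9$ carries at least half of $z$. The set $A'$ of those $x\in A_1$ whose unweighted error frequency on $B'$ is at most $8\epsilon/9$ contains at least half of $A_1$. Hence every $y\in B'$ has error frequency at most $8\epsilon/9$ on $A'$.

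By Hölder's inequality,
$$\tfrac12e^{-\Lambda}\le\mu(w1_{A_1})\le\big(e^{\ell_1}|A_1|/|A|\big)^{\delta/(1+\delta)}.$$
This and the same inequality for $B'$ give the sizes. ◀

### 5.2 Random hemispheres

Choose $j$ independent uniformly random hemispheres, and let $R$ be the rectangle of pairs $(x,y)$ for which $p_x$ and $q_y$ lie in all of them. Then

$$\Pr[(x,y)\in R]=4^{-j}f_j(M_{xy}),\qquad f_j(t)=\Big(1+\frac2\pi\arcsin t\Big)^j.\tag{1}$$

We use this to start the construction and, in one case, to finish it. Put $\rho_0=1/\lceil4\sqrt n\rceil$.

▶ **Lemma 7.** *Suppose the labels on $A\times B$ are given by the signs of nonzero inner products in $\mathbb R^n$. There are subsets $A_0\subseteq A$, $B_0\subseteq B$ of relative sizes $e^{-O(\sqrt n)}$, and a choice of the label that counts as an error, for which $(A_0,B_0)$ has a state with $w=z=1$ and $\rho\ge\rho_0$.*

**Proof.** If $|A|<n$, take one point and a majority of $B$ that agrees on it, and let all the vectors be equal.

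Otherwise, perturb the $p_x$ into general position without changing any sign. Apply the map $F$ from Theorem 16 to the $p_x$, apply $F^{-\top}$ to the $q_y$, and normalize. The signs are unchanged, and $\operatorname{Av}M^2=1/n$ for uniform weights.

Let $j=1/\rho_0$ and $t=\frac2\pi\arcsin|M|$, so that $\frac2\pi|M|\le t\le|M|$. The odd and even parts $J_1,J_0$ of the polynomial $(1+t)^j$ satisfy $J_1\ge jt$ and $J_0\le1+\frac j2tJ_1$, by comparing coefficients. Hence
$$\frac12\sum_\pm\Big(\pm M-\frac1j\Big)f_j(\pm M)=|M|J_1-\frac{J_0}j\ge\frac{tJ_1}2-\frac1j\ge\frac{2j}{\pi^2}M^2-\frac1j.$$
The right side has average at least $2/j$, since $j^2\ge16n$. By (1), some sign and some rectangle $R$ satisfy
$$\operatorname{Av}[(\pm M-\rho_0)1_R]\ge4^{-j}/j.$$
Take $A_0\times B_0=R$, replace each $q_y$ by $\pm q_y$, and let the errors be the pairs with negative inner product. ◀

▶ **Lemma 8.** *Let $\epsilon>0$. The weights of a state with $\rho>0$ can be restricted to subsets so that the error rate is at most $\epsilon/9$, while $\log(\mu(w)\mu(z))$ decreases by $O(\rho^{-1}\log(11/\epsilon))$.*

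**Proof.** Take the least $j$ with $(1+2\rho/\pi)^j\ge11/\epsilon$. We have $f_j(t)\ge(1+\frac2\pi\max\{t,0\})^j-1$, and the right side is convex. Thus $\operatorname{Av}f_j(M)\ge11/\epsilon-1$, whereas $f_j(M)\le1$ on errors. By (1), some rectangle $R$ satisfies $\operatorname{Av}[1_R(1-\frac9\epsilon1_E)]\ge4^{-j}$. Restrict the weights to its sides. ◀

### 5.3 Cleaning

Set $\kappa=m^{-1/4}$ and $\eta=\kappa\rho_0/3$.

▶ **Definition 9.** *A* cleaning *of a state with weights $w,z$ is a state that maximizes*
$$\rho+\eta\log\big(\mu(w')\mu(z')\big)$$
*over all states with weights $w'\le w$ and $z'\le z$. The vectors may be changed freely, subject to Definition 5. A state is* regular *if it is a cleaning of some state and has $S\ge\rho_0/2$.*

A cleaning exists by compactness, since the objective tends to $-\infty$ as either weight tends to zero. A regular state has $\rho\ge\rho_0/3$, and therefore $\eta\le\kappa\rho$.

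▶ **Lemma 10.** *In a regular state, the following hold for all $x,y$ of positive weight.*

**(a)** *$r_x,r'_y\ge\rho-\eta$. Moreover, $\operatorname{Av}|r-\rho|\le2\eta$ and $\operatorname{Av}|r'-\rho|\le2\eta$.*

**(b)** *$|\bar p-\bar q|=o(1)$ and $\operatorname{tr}(CC')\ge((1-\rho)^2-o(1))/n$.*

**(c)** *If $S\ge\theta^2$, then $(x,y)\notin E$.*

**(d)** *Suppose $0\le s\le1$ and $S\ge\theta^2s$, and put $\nu(s)=\theta/(1+\theta^2s)$. Then $|u_x|^2,|v_y|^2\le\nu(s)$. If $(x,y)\in E$, then also $\langle u_x,v_y\rangle\le-s\,\nu(s)$.*

**Proof.** The derivative of the objective in $w(x)$ is a positive multiple of $r_x-\rho+\eta$. It is nonnegative because $w(x)$ may be decreased. As $\operatorname{Av}r=\rho$, this proves (a) for $r$. The argument for $r'$ is the same.

For a symmetric matrix $H$, the substitution
$$p\mapsto\frac{e^Hp}{|e^Hp|},\qquad q\mapsto\frac{e^{-H}q}{|e^{-H}q|}\tag{2}$$
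preserves the sign of every $M_{xy}$. Its first-order effect on $\rho$ is $\operatorname{Av}[M(q^\top Hq-p^\top Hp)]$, and this must vanish for all $H$. Therefore $\operatorname{Av}[r\,pp^\top]=\operatorname{Av}[r'qq^\top]$. Writing $\Sigma=\operatorname{Av}pp^\top$ and $\Sigma'=\operatorname{Av}qq^\top$, we obtain from (a) that
$$\|\Sigma-\Sigma'\|_1\le4\eta/\rho\le4\kappa.$$
Part (a) also gives $\operatorname{Av}r^2\le\rho^2+2\eta$. Consequently,
$$|\bar q|^4\le\bar q^\top\Sigma'\bar q\le\operatorname{Av}r^2+4\kappa|\bar q|^2\le\rho^2+2\kappa\rho+4\kappa|\bar q|^2.$$
If $|\bar q|^2\ge\rho$, dividing by $|\bar q|^2$ gives $|\bar q|^2\le\rho+6\kappa$, and otherwise this bound is trivial. The same bound holds for $\bar p$. Hence $|\bar p-\bar q|^2\le12\kappa$.

It follows that $\|C-C'\|_1=o(1)$ and $\operatorname{tr}C,\operatorname{tr}C'\ge1-\rho-6\kappa$. Cauchy–Schwarz and Theorem 17 give
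$$\sqrt{n\operatorname{tr}(CC')}\ge\operatorname{tr}(C^{1/2}C'^{1/2})\ge\tfrac12\big(\operatorname{tr}C+\operatorname{tr}C'-\|C-C'\|_1\big)\ge1-\rho-o(1),$$
which proves (b).

Finally, $|u_x|^2=1-2\langle p_x,\bar p\rangle+|\bar p|^2\le1-\rho+o(1)$, and likewise for $v_y$. For an error,
$$\langle u_x,v_y\rangle=M_{xy}-r_x-r'_y+\rho\le-(1-2\kappa)\rho.$$
By Cauchy–Schwarz, an error of positive weight thus forces $\rho\le\frac12+o(1)$. This proves (c). Part (d) follows from the same two bounds and $\rho\ge\theta^2s/(1+\theta^2s)$. ◀

### 5.4 Tilting

Let $h>0$ be a step size, chosen sufficiently small after all other parameters. Constants in $O_*(\cdot)$ may depend on $n,\epsilon,\lambda,\delta$, but not on $h$ or on the state.

Consider a regular state with $\rho\le2/3$, and positive *speeds* $\alpha,\beta=\Theta(1)$. Put
$$\omega=\begin{cases}\dfrac{(\beta-\alpha)(1-\rho)}{2\rho}&\text{if }\rho(\alpha-\beta)^2\ge\delta/2,\\[2mm]0&\text{otherwise,}\end{cases}$$
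so that $\omega=O_\delta(1)$. To *tilt* the state, draw $g$ uniformly from $\{\pm\sqrt h\}^n$, set
$$w^+(x)=w(x)(1+\alpha\langle g,u_x\rangle),\qquad z^+(y)=z(y)(1+\beta\langle g,v_y\rangle),$$
and apply (2) with $H=\frac\omega n(\bar pg^\top+g\bar p^\top)$.

The result is a state with $\mu(w^+)=\mu(w)$ and $\mu(z^+)=\mu(z)$. Its parameters $\rho^+,S^+$ differ from $\rho,S$ by $O_*(\sqrt h)$. In particular, $\rho^+>0$.

▶ **Lemma 11.** *The tilt satisfies*
$$\mathbb E\,S^+\ge S+\frac hn\Big(\alpha\beta+\frac\rho2(\alpha-\beta)^2-\frac\delta2\Big).$$

**Proof.** With averages taken in the old state,
$$\rho^+=\operatorname{Av}\Big[M\,\frac{(1+\alpha\langle g,u\rangle)(1+\beta\langle g,v\rangle)}{|e^Hp|\,|e^{-H}q|}\Big].$$
Let $P=p^\top Hp=\frac{2\omega}n\langle p,\bar p\rangle\langle p,g\rangle$ and $Q=q^\top Hq=\frac{2\omega}n\langle q,\bar p\rangle\langle q,g\rangle$. Up to $O_*(h^{3/2})$,
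$$|e^Hp|^{-1}=1-P-|Hp|^2+\tfrac32P^2,\qquad|e^{-H}q|^{-1}=1+Q-|Hq|^2+\tfrac32Q^2.$$
Terms linear in $g$ have mean zero. By Lemma 10(a) and (b), each of $\langle p,\bar p\rangle$, $\langle p,\bar q\rangle$, $\langle q,\bar p\rangle$, $\langle q,\bar q\rangle$ has average distance $o(1)$ from $\rho$. Since $\mathbb Egg^\top=hI_n$, the quadratic terms contribute to $(\mathbb E\rho^+-\rho)/h$ as follows.

1. The product of the two weight factors contributes $\alpha\beta\operatorname{Av}[M\langle u,v\rangle]=\alpha\beta\operatorname{tr}(CC')$.

2. The terms $-\alpha\langle g,u\rangle P$ and $\beta\langle g,v\rangle Q$ contribute
$$\frac{2\omega}n\Big(\beta\operatorname{Av}[r'\langle q,\bar p\rangle\langle q,v\rangle]-\alpha\operatorname{Av}[r\langle p,\bar p\rangle\langle p,u\rangle]\Big)=\frac{2\omega(\beta-\alpha)\rho^2(1-\rho)+o(1)}n.$$

3. The term $\alpha\langle g,u\rangle Q$ contributes $\frac{2\alpha\omega}n\operatorname{Av}[\langle q,\bar p\rangle\,q^\top Cq]$. Here $q^\top Cq\ge0$ has average $\operatorname{tr}(CC')+\operatorname{Av}r^2-\rho^2$. The contribution is therefore $O_\delta((\operatorname{tr}(CC')+\eta)/n)$. The same bound holds for $-\beta\langle g,v\rangle P$.

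4. We have $\mathbb E|Hp|^2=\frac{h\omega^2}n\big(\langle p,\bar p\rangle^2+O(1/n)\big)$, and similarly for $q$. So $-|Hp|^2-|Hq|^2$ contributes $(-2\omega^2\rho^3+o(1))/n$.

5. The terms in $P^2$, $Q^2$ and $PQ$ contribute $O_\delta(n^{-2})$.

The total coefficient of $\operatorname{tr}(CC')$ is at least $\alpha\beta-o(1)>0$, so Lemma 10(b) gives
$$\mathbb E\rho^+-\rho\ge\frac hn\Big(\alpha\beta(1-\rho)^2+2\omega(\beta-\alpha)\rho^2(1-\rho)-2\omega^2\rho^3-o(1)\Big)-O_*(h^{3/2}).$$
In the first case of the definition of $\omega$, the two terms containing $\omega$ sum to $\frac\rho2(\alpha-\beta)^2(1-\rho)^2$. In the second case, $\frac\rho2(\alpha-\beta)^2<\delta/4$. The lemma follows, because convexity gives $\mathbb ES^+-S\ge(\mathbb E\rho^+-\rho)/(1-\rho)^2$. ◀

### 5.5 The process

We first choose the speeds. For $0<\tau\le1$, define $a,b>0$ by
$$\frac a{1+a}=\tau\,\frac{\lambda\sigma}{1+\lambda\sigma},\qquad\frac b{1+b}=\tau\,\frac{\sigma/\lambda}{1+\sigma/\lambda}.$$
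Then $s=\sqrt{ab}$ increases from $0$ to $\sigma$, and we regard $a,b$ as functions of $s$. Define positive $\alpha(s),\beta(s)$ by
$$\frac{\alpha^2}{1+s}=\frac{2a}{s(2+a+b)},\qquad\frac{\beta^2}{1+s}=\frac{2b}{s(2+a+b)}.$$
We have $a,b=O(1)$ and $a/b=\Theta(1)$, and $a/b$ has a limit as $s\to0$. So the speeds are $\Theta(1)$ and extend continuously to $[0,\sigma]$. Substitution gives
$$\alpha\beta+\frac s2(\alpha^2+\beta^2)=1+s,\qquad\text{that is,}\qquad\alpha\beta+\frac{s}{2(1+s)}(\alpha-\beta)^2=1.\tag{3}$$
Also $d\log(1+a)=a\,d\log\tau$ and $d\log s=\frac12(2+a+b)\,d\log\tau$. Thus $\alpha^2/(1+s)=\frac d{ds}\log(1+a)$, and likewise for $\beta$. Hence
$$\frac n2\int_0^\sigma\frac{\alpha^2}{1+s}\,ds=k_1,\qquad\frac n2\int_0^\sigma\frac{\beta^2}{1+s}\,ds=k_2.\tag{4}$$

Take a sufficiently large integer $I$, and put
$$h=\frac{\theta^4n\sigma}I,\qquad s_i=\frac{\sigma i}I,\qquad S^*=\min\{\sigma/\delta^2,\theta^2\}.$$
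Suppose we are given a state with $w=z=1$ and $\rho\ge\rho_0$. State $0$ is a cleaning of it. State $i+1$ is obtained by tilting state $i$, with speeds $\alpha(s_i),\beta(s_i)$ and fresh noise $g_i$, and then cleaning. The probability space is finite, so the cleanings can be chosen arbitrarily as functions of the past.

Write $w_i,z_i,S_i$ for the data of state $i$, and define
$$\Lambda_i=-\log\big(\mu(w_i)\mu(z_i)\big),\qquad U_i=\rho_0+\sum_{j<i}(S_j^+-S_j)-\theta^3s_i.$$
Stop at the first index $T$ for which $U_T\le\rho_0/2$, or $S_T\ge S^*$, or $T=I$. The process *succeeds* if $U_T>\rho_0/2$.

Both $\mu(w_i)$ and $\mu(z_i)$ are at most $1$. A cleaning that increases $\Lambda$ by $t$ increases $\rho$ by at least $\eta t$. As $\rho\ge0$ beforehand, $S$ increases by at least as much, and $t\le1/\eta$. By induction,
$$S_i\ge U_i+\theta^3s_i+\eta\Lambda_i.\tag{5}$$
For $i<T$, state $i$ is therefore regular, with $\theta^3s_i<S_i<\theta^2<2$. So the next tilt is defined, and Lemma 10(d) applies with $s=s_i$. On success, state $T$ is regular as well.

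▶ **Lemma 12.** *The process succeeds with probability at least $\delta^2/(20\sqrt m)$. We always have $\Lambda_T=o(n\sigma)$. If the process succeeds with $S_T<S^*$, then $T=I$, $\sigma<1/\theta$ and $\Lambda_T=o(m)$.*

**Proof.** For $i<T$, state $i$ has $\rho\ge s_i/(1+s_i)$. By Lemma 11 and (3), the conditional mean of $S_i^+-S_i$ is at least $h/(\theta n)=\theta^3(s_{i+1}-s_i)$. So $U$, stopped at $T$, is a submartingale.

We have $U_0=\rho_0\le\sigma\le S^*$, and $U_i<S^*$ for $i<T$ by (5). The increments are $O_*(\sqrt h)$, so $U_T\le2S^*$. Hence
$$\rho_0\le\mathbb EU_T\le\rho_0/2+2S^*\Pr[\text{success}].$$
The first claim follows from $\rho_0\ge1/(5\sqrt n)$ and $S^*\le\sigma/\delta^2$.

By (5), $\Lambda_i\le S^*/\eta=O_\delta(m^{3/4})$ whenever $U_i>0$ and $S_i<S^*$. The last cleaning adds at most $1/\eta=O(\sqrt n\,m^{1/4})$, which is $o(n\sigma)$ since $n\sigma=\sqrt{nm}$. This gives both bounds on $\Lambda_T$. Finally, success with $S_T<S^*$ forces $T=I$, and then (5) gives $\theta^3\sigma<\theta^2$. ◀

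The next lemma shows that the weights do not become too concentrated.

▶ **Lemma 13.** *With probability at least $1-2/m$,*
$$\mu(w_T^{1+\delta})\le e^{\delta\theta^7k_1}\qquad\text{and}\qquad\mu(z_T^{1+\delta})\le e^{\delta\theta^7k_2}.$$

**Proof.** Cleaning only decreases weights. At a step $i<T$, for $x$ of positive weight, Lemma 10(d) and $\nu(s)\le\theta/(1+s)$ give
$$\mathbb E(1+\alpha(s_i)\langle g_i,u_x\rangle)^{1+\delta}\le\exp\Big(\frac{\delta\theta^2h}2\cdot\frac{\alpha(s_i)^2}{1+s_i}+O_*(h^{3/2})\Big),$$
conditionally on the past. By (4), the sum of these exponents over $i<I$ tends to $\delta\theta^6k_1$ as $I\to\infty$. So $\mathbb E\mu(w_T^{1+\delta})\le2e^{\delta\theta^6k_1}$. Markov's inequality applies, because $\log(2m)=o(k_1)$. The argument for $z$ is the same. ◀

It remains to control the errors when the process runs to the end. For the sharp constant, we first discard elements whose weights grew unusually slowly.

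▶ **Lemma 14.** *Outside an event of probability at most $3/m$, the following holds. If the process succeeds with $S_T<S^*$, then there are weights $w\le w_T$ and $z\le z_T$ with $\mu(w)\ge\mu(w_T)/2$, $\mu(z)\ge\mu(z_T)/2$, and error rate at most $\epsilon/9$.*

**Proof.** By Lemma 12 we may assume $\sigma<1/\theta$. Then $\epsilon>0$, and
$$L:=\log\frac1\epsilon=n\int_0^\sigma\frac{s}{1-s^2}\,ds\ge\frac m2.$$
For bounded real $\phi,\psi$, Taylor expansion gives
$$\begin{aligned}&\mathbb E\Big[(1+\alpha\langle g,u\rangle)(1+\beta\langle g,v\rangle)\,e^{\phi(\langle g,u\rangle-h\alpha|u|^2)+\psi(\langle g,v\rangle-h\beta|v|^2)}\Big]\\&\qquad=1+h\Big(\frac{\phi^2}2|u|^2+\frac{\psi^2}2|v|^2+(\alpha+\phi)(\beta+\psi)\langle u,v\rangle\Big)+O_*(h^{3/2}).\end{aligned}\tag{6}$$
We choose
$$\phi(s)=\frac{s(\beta+s\alpha)}{1-s^2},\qquad\psi(s)=\frac{s(\alpha+s\beta)}{1-s^2}.$$
These are nonnegative and $O_\delta(\sigma)$, and they satisfy $\phi=s(\beta+\psi)$ and $\psi=s(\alpha+\phi)$. Together with (3), this gives
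$$\frac{\phi^2+\psi^2}2-s(\alpha+\phi)(\beta+\psi)=-s\alpha\beta-\frac s2(\beta\phi+\alpha\psi)=-\frac{s(1+s)}{1-s^2}.$$
Now use Lemma 10(d) and $\nu(s)\ge1/(\theta(1+s))$. For an error of positive weight at step $i$, the coefficient of $h$ in (6) is at most $-s_i/(\theta(1-s_i^2))$.

Let $u_{i,x}$ denote $u_x$ in state $i$, and define
$$G(x)=\sum_{i<T}\phi(s_i)\big(\langle g_i,u_{i,x}\rangle-h\alpha(s_i)|u_{i,x}|^2\big).$$
Define $G'(y)$ in the same way from $\psi,\beta,v$. Iterating (6), we get for every error $(x,y)$ and large $I$ that
$$\mathbb E\big[1_{T=I}\,w_T(x)z_T(y)e^{G(x)+G'(y)}\big]\le2e^{-\theta^3L}.\tag{7}$$

Next apply (6) with $\beta=\psi=0$ and with $-t\phi(s_i)$ in place of $\phi$, where $0<t\le1$. Since $\sum_ih\phi(s_i)^2=O_\delta(m)$, we obtain
$$\mathbb E[w_T(x)e^{-tG(x)}]\le2e^{O_\delta(t^2m)}.$$
Taking $t$ small in terms of $\lambda,\delta$ yields a constant $\gamma=\gamma(\lambda,\delta)>0$ with
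$$\mathbb E\big[w_T(x)1_{G(x)<-\delta m/4}\big]\le2e^{-\gamma m}.\tag{8}$$
The same holds for $z_T$ and $G'$.

Let $w=w_T1_{G\ge-\delta m/4}$ and $z=z_T1_{G'\ge-\delta m/4}$. Apply Markov's inequality to (7) and to both versions of (8), after summing over the elements. Outside an event of probability at most $3/m$, the losses $\mu(w_T-w)$ and $\mu(z_T-z)$ are at most $2me^{-\gamma m}$, and if $T=I$ then
$$\frac1{|A||B|}\sum_{(x,y)\in E}w(x)z(y)\le2m\,e^{\delta m/2-\theta^3L}\le2m\,e^{-\delta m}\epsilon.$$
On success with $S_T<S^*$, Lemma 12 gives $T=I$ and $\mu(w_T),\mu(z_T)\ge e^{-o(m)}$. Thus at least half of each weight survives, and the error rate is at most $e^{-\delta m+o(m)}\epsilon\le\epsilon/9$. ◀

### 5.6 Completing the proof

**Proof of Theorem 3(a).** First suppose that the labels are signs of nonzero inner products in $\mathbb R^n$. Pass to the sets $A_0,B_0$ from Lemma 7, which costs a factor $e^{-O(\sqrt n)}=e^{-o(n\sigma)}$ on each side. Run the process on these sets.

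Since $\delta^2/(20\sqrt m)>5/m$, some successful outcome satisfies the conclusions of Lemmas 13 and 14. We claim that for this outcome there are weights $w\le w_T$ and $z\le z_T$ with error rate at most $\epsilon/9$ and
$$\mu(w),\mu(z)\ge e^{-O(\delta^2n\sigma)}.$$
Recall that $\Lambda_T=o(n\sigma)$. There are three cases.

- If $S_T\ge\theta^2$, then $w_T,z_T$ have error rate zero by Lemma 10(c).
- If $S^*\le S_T<\theta^2$, then $S^*=\sigma/\delta^2$. It follows that $\sigma<1/2$, so $\epsilon>0$ and $\log(1/\epsilon)\le m$. State $T$ has $\rho\ge\sigma/(3\delta^2)$. Lemma 8 applies, at logarithmic cost $O(\delta^2m/\sigma)=O(\delta^2n\sigma)$.
- If $S_T<S^*$, use Lemma 14.

The bounds of Lemma 13 persist for $w$ and $z$. Lemma 6 now gives a symmetric $\epsilon$-good pair whose relative sizes are at least
$$\exp\big(-\theta^7k_i-O(\delta n\sigma)\big)=\exp\big(-(1+O(\delta))k_i\big),\qquad i=1,2.$$

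Finally, consider finitely many points and closed affine halfspaces in $\mathbb R^n$. Enlarge each halfspace slightly, so that no label changes and no point lies on a boundary. After the lift $x\mapsto(x,1)$, the labels are signs of nonzero inner products in $\mathbb R^{n+1}$. Since $\sigma$ is nonincreasing in $n$, this change of dimension multiplies each $k_i$ by at most $1+1/n$. Choose $\delta$ small in terms of $\lambda$ and $\zeta$, and then choose $N$ large. ◀

## 6 Analysis of the sphere

Let $Z$ be the first coordinate of a uniform point of $\mathbb S^{n-2}$.

▶ **Proposition 15.** *Let $n\ge5$, let $c_1,c_2,\tau\in(0,1)$, and define $s>0$ by*
$$s^2=\prod_{i=1}^2\bigg(\Big(\frac2{\tau c_i}\Big)^{2/(n-1)}-1\bigg).$$
*If $(1-\tau)^2\Pr[Z>s]>\epsilon$, then $\mathcal H_n$ does not have $(c_1,c_2,\epsilon)$-good sampling.*

**Proof.** Let $V_1,V_2\subseteq\mathbb S^{n-1}$ have normalized measures at least $c_1/2$ and $c_2/2$. We claim that each sign of $\langle x,y\rangle$ has frequency at least $(1-\tau)^2\Pr[Z>s]$ on $V_1\times V_2$. Replacing $V_2$ by $-V_2$ exchanges the signs, so it suffices to treat the negative one. By Theorem 18, we may assume that both sets are caps centered at $e_1$.

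For uniform $x\in\mathbb S^{n-1}$, the variable $1-x_1^2$ has density proportional to $t^{(n-3)/2}(1-t)^{-1/2}$ on $(0,1)$. The second factor is increasing, so this law stochastically dominates the one with density proportional to $t^{(n-3)/2}$. Therefore
$$\Pr[|x_1|\ge t]\le(1-t^2)^{(n-1)/2}.$$
Define $t_i>0$ by $(1-t_i^2)^{(n-1)/2}=\tau c_i/2$. A uniform pair $(x,y)\in V_1\times V_2$ then has $|x_1|\le t_1$ and $|y_1|\le t_2$ with probability at least $(1-\tau)^2$. Given $x_1$ and $y_1$, its inner product is distributed as
$$x_1y_1+\sqrt{(1-x_1^2)(1-y_1^2)}\,Z.$$
Under the two bounds, this is negative whenever $Z<-\prod_it_i/\sqrt{1-t_i^2}=-s$. The claim follows.

Partition the sphere into cells of equal measure and diameter at most $\xi$. Let $A$ contain one point from each cell, and let $B$ consist of the halfspaces with these points as normals. Suppose $(A',B')$ is a good pair of the required sizes. At least half of $B'$ has the same majority label on $A'$. Keeping these hypotheses gives a rectangle on which the other label has frequency at most $\epsilon$.

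Let $V_1,V_2$ be the corresponding unions of cells. A pair $(x,y)$ and its pair of representatives can have different labels only if $|\langle x,y\rangle|\le2\xi$. The measure of such pairs tends to zero with $\xi$, while $V_1\times V_2$ has measure at least $c_1c_2/4$. For small $\xi$, this contradicts the claim. ◀

**Proof of Theorem 3(b).** Apply Proposition 15 with $\tau=1/2$ and $c_i=e^{-(1-\zeta)k_i}$. For large $N$, both $n$ and $k_1$ are large, so
$$(4/c_1)^{2/(n-1)}\le(1+\lambda\sigma)^{1-\zeta/2}\le1+(1-\zeta/2)\lambda\sigma.$$
Together with the analogous bound for $c_2$, this gives $s\le(1-\zeta/2)\sigma$. In particular $\Pr[Z>s]>0$, which settles the case $\epsilon=0$.

The density of $Z$ is $D(1-t^2)^{(n-4)/2}$ on $(-1,1)$, where $D\ge\sqrt{(n-4)/(2\pi)}$ by comparison with a Gaussian integral. On $[0,\sigma]$ it is at least $D(1-\sigma^2)^{n/2}=D\epsilon$. For $\epsilon>0$ we conclude that
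$$\Pr[Z>s]\ge\tfrac\zeta2\sigma D\epsilon>4\epsilon,$$
since $n\sigma^2$ is large. ◀

**Proof of Corollary 4.** For (i), take $\lambda=1$ and use $\sigma^2=(2+o(1))\log(1/\epsilon)/n$.

For (ii), existence follows from Theorem 3(a) with error $\min\{\epsilon,1/N\}$. Conversely, take $c_1=c_2=e^{-\gamma\sqrt n}$ in Proposition 15. Then $s=(2\gamma+o(1))/\sqrt n$, and $\sqrt nZ$ tends in law to a standard Gaussian. The hypothesis holds for large $n$ once $\tau$ and $\gamma$ are small in terms of $\epsilon$.

For (iii), we have $\sigma=1$. The point $(e^{-k_1/n},e^{-k_2/n})=((1+\lambda)^{-1/2},(1+1/\lambda)^{-1/2})$ ranges over the open quarter of the unit circle. Choose $\lambda$ so that it lies on the ray through $(t_1,t_2)$, and take $\zeta$ small. ◀

## 7 Concluding remarks

Theorem 3 gives the first-order exponents of good sampling for halfspaces when the balance parameter is fixed and the error is small. It leaves the following questions open.

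1. How quickly may $\lambda$ grow with $n$ while the formula remains valid? The extreme case, where one side keeps a constant fraction, is the regime of the Haussler packing argument in [8].
2. For fixed $\epsilon\in(0,1/2)$, does $n^{-1/2}\log(1/c(n,\epsilon))$ converge, and does the sphere determine its limit?
3. Can pairs of the sizes in Theorem 3(a) be found efficiently? The cleaning step uses a global maximum, although its analysis needs only first-order conditions and that the objective does not decrease.

## A Appendix: referenced and used results

▶ **Theorem 16** (Forster [5]). *Let $P\subseteq\mathbb R^n$ be a finite set of at least $n$ vectors, every $n$ of which are linearly independent. There is an invertible matrix $F$ such that*
$$\frac1{|P|}\sum_{p\in P}\frac{(Fp)(Fp)^\top}{|Fp|^2}=\frac1nI_n.$$

▶ **Theorem 17** (Powers–Størmer [9]). *Positive semidefinite matrices $C,C'$ satisfy $\|C^{1/2}-C'^{1/2}\|_F^2\le\|C-C'\|_1$.*

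▶ **Theorem 18** (Baernstein–Taylor [2]). *Let $K:[-1,1]\to\mathbb R$ be bounded and nondecreasing. Among measurable sets $V_1,V_2\subseteq\mathbb S^{n-1}$ of prescribed measures, the integral $\int_{V_1}\int_{V_2}K(\langle x,y\rangle)\,dy\,dx$ is maximized by two caps with the same center.*
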